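# How Parallel Is GAL? A Square-Root Law for Gradient Assistance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gradient Assisted Learning (GAL), $M$ organizations fit the same pseudo-residual simultaneously. The assisted organization first chooses simplex weights for the fits and then chooses a learning rate. This design is meant to save a factor $M$ in rounds over sequential assistance. We ask how much it saves, and we answer the question for least-squares organizations. On every well-conditioned design with a generic, evenly spread target, GAL makes almost no progress in $o(\sqrt{M/\log M})$ rounds, although unweighted averaging converges at a rate independent of $M$. The exponent is sharp: for orthogonal organizations with uniformly distributed strengths, the relative loss after $\tau\sqrt M$ rounds converges to an explicit function of $\tau$. In the worst case, the convergence rate exceeds the guarantee for using one organization per round by only a constant factor. Optimizing the weights and the learning rate together removes the slowdown without extra communication.

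## 1 Introduction

Rounds of communication are expensive when the participants are separate institutions. Assisted Learning (AL) [2] consults one organization per round. Gradient Assisted Learning, due to Diao, Ding and Tarokh [1], consults all $M$ at once. The assisted organization, Alice, finds the convex combination of the replies that best matches her pseudo-residual, and she line-searches along it. The complexity comparison in [1, Section 4.3] sets one GAL round against $M$ sequential rounds, since both contain $M$ local fits. It is natural to ask whether one GAL round also makes $M$ rounds' worth of progress.

In general it does not, for the following reason. Using $M$ complementary replies in full calls for weights near $1/M$ and a learning rate near $M$. However, the weights are chosen as if the learning rate were one. They therefore go only to organizations that are nearly tied for the best reply, and each receives roughly its relative lead over a common threshold. When the threshold passes through a generic population in $T$ steps, an organization typically enters with a lead of order $1/T$. All the weights in $T$ rounds add up to $T$, so reaching everyone requires $M/T\lesssim T$. Our contributions are as follows.

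- We prove this square-root barrier for arbitrary well-conditioned designs, including correlated ones (Theorem 1).
- We derive the exact limiting learning curve for orthogonal organizations with uniformly distributed strengths. It is governed by a renewal equation on the time scale $\sqrt M$ (Theorem 2).
- We determine the worst-case convergence rate up to a constant factor. It has the same order as the guarantee for greedy sequential assistance, even for orthogonal organizations (Theorem 3).

## 2 Related work

**Assisted Learning.** Convergence to the centralized fit is known for sequential protocols with linear models [2], for two-party additive-effect models [3], and for high-dimensional block updates [4]. The convergence theorem of [1] adapts [5] to an abstraction of GAL in which the weights and the rate are optimized jointly. Its proof compares each round with the best single organization, so it does not measure a parallel gain. We know of no earlier lower bound or scaling limit for the two-stage rule in Algorithm 1 of [1].

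**Greedy Approximation and Stacking.** GAL turns out to be close to a weak greedy algorithm [7], and Lemma 1 adapts the convergence argument of Jones [6]. The weight step is a form of stacking, whose weights Breiman [8] observed to be sparse. We quantify the effect of this sparsity when stacking is iterated.

**Parallel Coordinate Descent.** Direct averaging is parallel subspace correction [9]. Its speedup, and that of randomized variants, is controlled by the overlap between blocks [10, 11]. Greedy selection is the Gauss–Southwell rule [12]. Our barrier is present even without overlap. The slow orbit in Theorem 3 is analogous to the zigzag of steepest descent [13].

**Probabilistic Analysis of Algorithms.** The leave-one-out step in Theorem 1 is in the spirit of the gap lemmas of Beier and Vöcking [14]. Theorem 2 follows the outline of the differential equation method [15]. The difficulty is that GAL is deterministic and stretches differences between organizations by a factor of order $\sqrt M$ in one round. The randomness for each round must be extracted from the initial data.

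## 3 The Speedup of Gradient Assisted Learning

### 3.1 Notation

Alice holds labels $y\in\mathbb R^N$. Organization $m$ holds a feature matrix with column space $V_m\neq\{0\}$ and orthogonal projection $P_m$. Its features may be any fixed transformation of its raw data. All losses are squared losses, and local models are linear in the local features. We center the data, so that the initial predictor is $F^0=0$.

Let $V=\sum_mV_m$. Only the component of the residual in $V$ affects the algorithm, so we write
$$r_t=P_Vy-F^t,\qquad R_t=\|r_t\|^2 .$$
Thus $R_t$ is the excess training loss over centralized least squares.

### 3.2 Problem

Starting from $r=r_{t-1}\ne0$, one round of Algorithm 1 of [1] computes
$$f_m=P_mr,\qquad w\in\mathop{\rm argmin}_{w\ge0,\ \sum w_m=1}\Big\|r-\sum_mw_mf_m\Big\|^2,\qquad g=\sum_mw_mf_m,$$
$$\eta=\langle r,g\rangle/\|g\|^2,\qquad r_t=r-\eta g .$$
The algorithm stops if $r=0$. An organization is *active* in a round if its weight is positive. We want to know how the number of rounds grows with $M$.

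We use two assumptions.

**(A1)** There are $0<\mu\le1\le\Lambda$ such that, for all $h_m\in V_m$,
$$\mu\sum_m\|h_m\|^2\le\Big\|\sum_mh_m\Big\|^2\le\Lambda\sum_m\|h_m\|^2 .$$

**(A2)** The label vector is random. For each $m$, conditionally on $(P_{m'}y)_{m'\ne m}$, the distance from $P_my$ to any fixed point of $V_m$ has a density bounded by $1/\sigma$.

We write $\kappa=\Lambda/\mu$. The summation map and its adjoint have the same nonzero singular values, so (A1) gives
$$\mu\|r\|^2\le\sum_m\|P_mr\|^2\le\Lambda\|r\|^2\qquad(r\in V).\tag{1}$$
The same holds for any subfamily of organizations and its span.

Assumption (A2) excludes systematic ties. It holds with $\sigma=\sigma_0\sqrt\mu$ for any signal plus independent $\mathcal N(0,\sigma_0^2)$ label noise. It also holds without noise if the regression coefficients are Gaussian (Appendix B.2).

### 3.3 The square-root barrier

Let $U_T$ be the set of organizations that are active in at least one of the first $T$ rounds.

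**Theorem 1.** *Assume (A1) and (A2), and put*
$$S=\sqrt{\frac{\Lambda\,\mathbb ER_0}{M\sigma^2}},\qquad \zeta=\frac{S\,T^2\log_2(2T)}{M}.$$
*Then*
$$\mathbb E|U_T|\le9\,\zeta^{2/5}M,\qquad \mathbb E[R_0-R_T]\le\frac{3\zeta^{1/5}}{\mu}\Big(M\sum_m\mathbb E\|P_my\|^4\Big)^{1/2}.$$
*In particular, suppose that $\kappa$ and $\max_m\mathbb E\|P_my\|^4/\sigma^4$ stay bounded as $M\to\infty$. If $T=o(\sqrt{M/\log M})$, then $\mathbb ER_T=(1-o(1))\,\mathbb ER_0$.*

**Remarks on Theorem 1.** The design need not be random or adversarial. The last conclusion holds for every design with bounded $\kappa$, a bounded number of orthonormalized features per organization, and independent standard Gaussian coefficients. Some condition against ties is necessary, because orthogonal organizations of exactly equal strength finish in one round. All proofs are in Appendix B.

## 4 Case Studies

**Baselines.** We compare GAL with three other ways to combine the replies.

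- 'Greedy' uses only the longest reply.
- 'Average' sets $w_m=1/M$ and then line-searches.
- 'Coupled' optimizes $w$ and $\eta\ge0$ together. This is a nonnegative least-squares problem in the $M$ variables $\eta w_m$, which Alice solves locally.

The following bounds are elementary, and standard for the baselines [9, 12].

**Proposition 1.** *Under (A1), GAL and Greedy satisfy $R_t\le(1-\mu/M)R_{t-1}$. Average and Coupled satisfy $R_t\le(1-1/\kappa)R_{t-1}$.*

In the last setting of Theorem 1, Average and Coupled therefore need only $O(\log(1/\epsilon))$ rounds to reach relative loss $\epsilon$.

### 4.1 Orthogonal organizations with random strengths

Let $\nu$ be the continuous solution on $(0,1]$ of the Volterra equation
$$\nu(x)=1+\int_x^1K(x,s)\nu(s)\,ds,\qquad K(x,s)=\frac{2}{3s}\big(\mathbf 1\{x<s\}+\mathbf 1\{x<s/2\}\big).\tag{2}$$
Define $\Phi:[0,\infty)\to(0,1]$ parametrically, for $0<\ell\le1$, by
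$$\tau=\int_\ell^1\sqrt{\nu(s)/s}\;ds,\qquad \Phi(\tau)=1-\frac94\int_\ell^1s^2\nu(s)\,ds.\tag{3}$$

**Theorem 2.** *Let the $V_m$ be mutually orthogonal, and let the strengths $\|P_my\|$ be independent and uniform on $[0,1]$. For every $\tau\ge0$, as $M\to\infty$,*
$$R_{\lfloor\tau\sqrt M\rfloor}/R_0\longrightarrow\Phi(\tau)\quad\text{in probability}.$$
*Moreover,*
$$\Phi(\tau)=\frac1{28}+\frac{27}{28}\Big(1-\frac\tau6\Big)^{14}\quad\text{for }\tau\le6(1-2^{-1/6}),$$
$$\lim_{\tau\to\infty}\frac{-\log\Phi(\tau)}{\tau}=2\sqrt{1+\tfrac13\log2}\approx2.219 .$$

Halving the loss takes about $0.305\sqrt M$ rounds. With one feature per organization and coefficients uniform on $[-1,1]$, this model satisfies all the hypotheses of Theorem 1. That theorem is therefore sharp up to its logarithmic factor.

### 4.2 The worst case

**Theorem 3.** *Let $M\ge3$, $0<\mu\le1$ and $\alpha=\mu/(M-1)$. There are a label vector and a design satisfying (A1) with this $\mu$ and with $\Lambda\le2$, such that for all $T$*
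$$R_T=q^{2T}R_0>0,\qquad q^2=1-(2+2\sqrt5)\,\alpha+O(\alpha^2).$$
*When $\mu=1$, the design is orthogonal.*

Together with Proposition 1, this shows that for large $M$ the worst-case number of rounds has order $(M/\mu)\log(1/\epsilon)$.

### 4.3 Comparison with AL

The table gives the rounds needed to reach a fixed relative loss $\epsilon$ with orthogonal organizations, as $M\to\infty$.

| Method | Uniform random strengths | Worst case |
|---|---|---|
| AL, Greedy | $\Theta(M)$ | at most $M$ |
| GAL | $(\Phi^{-1}(\epsilon)+o(1))\sqrt M$ | $\Theta(M\log(1/\epsilon))$ |
| Average, Coupled | $1$ | $1$ |

## 5 Conclusion

Choosing the assistance weights before the learning rate discards much of the parallelism of GAL. Generic well-conditioned problems require nearly $\sqrt M$ rounds, orthogonal organizations with uniform strengths attain that order, and the worst case is linear in $M$. Coupling the two choices removes the dependence on $M$. From any given residual, the coupled step is also at least as good as the GAL step.

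# Appendix

## A Additional Discussions

### A.1 Relation to practice

The experiments in [1] have $M\le12$, where the predicted slowdown is small. They also compute the weights approximately, through a softmax with weight decay. We analyze the exact minimization in the stated algorithm, and we report no experiments.

The weights have been proposed as a measure of each organization's importance. Theorem 3 calls for caution here. In its orthogonal instance, one organization accounts for a fraction of about $1.618/M$ of the loss, yet it receives about $38\%$ of the weight in every round.

### A.2 Future work

Our results concern squared losses and linear local models. For correlated random designs, we have not determined where the round complexity lies between $\sqrt{M/\log M}$ and $M$. We also do not know whether $2+2\sqrt5$ is the exact worst-case constant.

## B Theoretical Analysis

### B.1 Basic estimates

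Since $g$ is the projection of $r$ onto the convex hull of the replies,
$$\langle r-g,f_m-g\rangle\le0\quad\text{for all }m,\text{ with equality if }w_m>0.\tag{4}$$
Put $Z=\max_m\|f_m\|$ and $a=\sum_mw_m\|f_m\|^2=\langle r,g\rangle$. The loss decreases by $\Delta=\eta a$. Convexity gives the first inequality below. Comparison with $\eta=1$, and then with the best vertex of the simplex, gives the other two:
$$\|g\|^2\le a,\qquad \Delta\ge2a-\|g\|^2\ge Z^2.\tag{5}$$

*Proof of Proposition 1.* By (1), $Z^2\ge\mu\|r\|^2/M$, which proves the first claim. Average and Coupled both do at least as well as the step $\Lambda^{-1}\sum_mf_m$. By (A1) and (1), that step decreases the loss by at least $\Lambda^{-1}\sum_m\|f_m\|^2\ge\|r\|^2/\kappa$. ∎

The next lemma shows that correlations cannot make most replies large, even at different times.

**Lemma 1.** *Let $H=\log_2(2T)$ and $Z_m^*=\max_{t\le T}\|P_mr_t\|$. Then $\sum_m(Z_m^*)^2\le14\Lambda H^2R_0$.*

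*Proof.* By (5), $a\ge Z^2/2$. For any vector $v$, one step therefore satisfies
$$|\langle v,\eta g\rangle|\le\eta\sqrt a\,\max_m\|P_mv\|\le\sqrt2\,\Delta\,\frac{\max_m\|P_mv\|}{Z}.$$
Given $s<t$, choose $j\in[s,t]$ to minimize $\max_m\|P_mr_j\|$. Summing the last bound with $v=r_j$ gives
$$\|r_s-r_j\|^2=R_s-R_j-2\langle r_j,r_s-r_j\rangle\le(2\sqrt2+1)(R_s-R_j),$$
$$\|r_j-r_t\|^2=R_t-R_j+2\langle r_j,r_j-r_t\rangle\le(2\sqrt2-1)(R_j-R_t).$$
The triangle and Cauchy–Schwarz inequalities yield $\|r_s-r_t\|^2\le6(R_s-R_t)$.

We now use the Rademacher–Menshov decomposition. Each $r_t-r_0$ is a sum of increments over dyadic time intervals, with at most one from each of at most $H$ levels. On one level, the squared increments sum to at most $6R_0$. By Cauchy–Schwarz and (1),
$$\sum_m\max_{t\le T}\|P_m(r_t-r_0)\|^2\le6\Lambda H^2R_0 .$$
Combining this with $\sum_m\|P_mr_0\|^2\le\Lambda R_0$ proves the lemma. ∎

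Now fix $r$ and $m$, and let $g'$ be the projection of $r$ onto the convex hull of the replies other than $f_m$. By the first inequality in (5), $\lambda'=\langle r-g',g'\rangle\ge0$. Define the *lead* of organization $m$ by
$$D=\|f_m-o\|-\sqrt{\|o\|^2+\lambda'},\qquad o=\tfrac12P_mg'.$$

**Lemma 2.** *If $m$ is active, then $D\ge0$. If, in addition, another active organization $m'$ has $\|f_{m'}\|\le\|f_m\|$, then $D\le4w_m\|f_m\|$.*

*Proof.* We have
$$v:=\langle r-g',f_m-g'\rangle=\|f_m-o\|^2-\|o\|^2-\lambda'.$$
If $v<0$, then $g'$ is also the projection onto the full hull. Hence $g=g'$, and (4) forces $w_m=0$. An active organization therefore has $v\ge0$ and $D\ge0$. Factoring the difference of squares gives
$$v\ge D(\|f_m-o\|+\|o\|)\ge D\|f_m\|.$$

Put $d=f_m-f_{m'}$. By (4), $\langle r-g,d\rangle=0$. The point $g-w_md$ lies in the smaller hull, so
$$\|r-g\|^2+\|g-g'\|^2\le\|r-g'\|^2\le\|r-g\|^2+w_m^2\|d\|^2 .$$
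Thus $\|g-g'\|\le w_m\|d\|$. Since $\langle r-g',f_{m'}-g'\rangle\le0$, we obtain
$$v\le\langle r-g',d\rangle=\langle g-g',d\rangle\le w_m\|d\|^2\le4w_m\|f_m\|^2 .$$
This proves the claim when $f_m\ne0$. If $f_m=0$, then $D\le0$ by definition. ∎

### B.2 Proof of Theorem 1

For each $m$, consider the run of GAL from which organization $m$ is removed. Its predictors, directions $g'$ and values $\lambda'$ depend only on $(P_{m'}y)_{m'\ne m}$. If all its replies vanish, we set $g'=0$ from then on.

Let $D_{m,t}$ be the lead that $m$ would have in round $t$ of this run. Conditionally on the other projections, $D_{m,t}$ is the distance from $P_my$ to a fixed point, minus a constant. By (A2),
$$\mathbb P(0\le D_{m,t}\le\delta)\le\delta/\sigma\qquad(\delta>0).$$
The true run agrees with this run until the first round $t_m$ in which $m$ is active. Its lead in that round is therefore $D_{m,t_m}\ge0$.

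We split $U_T$ into three groups.

1. In each round, set aside one active organization with the shortest reply. This accounts for at most $T$ organizations.
2. Those with $D_{m,t_m}\le\delta$ number at most $MT\delta/\sigma$ in expectation.
3. For the remaining set $A$, Lemma 2 shows that the first positive weight $\omega_m$ of organization $m$ is at least $\delta/(4Z_m^*)$.

Since $\sum_{m\in A}\omega_m\le T$, Hölder's inequality and Lemma 1 give
$$|A|\le\Big(\sum_A\omega_m\Big)^{2/3}\Big(\sum_A\omega_m^{-2}\Big)^{1/3}\le T^{2/3}\big(224\Lambda H^2R_0/\delta^2\big)^{1/3}.$$
Take expectations, use Jensen's inequality, and choose $\delta=\sigma\zeta^{2/5}/T$. Then
$$\mathbb E|U_T|/M\le T/M+(1+224^{1/3})\,\zeta^{2/5}.$$
Assumption (A2) implies $\mathbb E\|P_my\|^2\ge\sigma^2/3$, so $S\ge1/\sqrt3$ by (1). Hence $T/M\le\sqrt3\,\zeta$. The first bound follows when $\zeta\le1$, and it is trivial otherwise.

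The predictor $F^T$ lies in $\sum_{m\in U_T}V_m$. Applying (1) to this subfamily gives
$$R_0-R_T\le\mu^{-1}\sum_{m\in U_T}\|P_my\|^2 .$$
The second bound follows by Cauchy–Schwarz. Under the last hypotheses of the theorem, (1) shows that $\mathbb ER_0\asymp M\sigma^2$ and that $S$ is bounded. Thus $\zeta\to0$, which proves the last statement. ∎

*Verification of (A2).* Suppose that $P_Vy=\bar y+\sigma_0\xi$, where $\xi$ is standard Gaussian on $V$ and independent of $\bar y$. Let $W$ be the orthogonal complement of $\sum_{m'\ne m}V_{m'}$ in $V$. Condition on $\bar y$ and on the component of $\xi$ orthogonal to $W$.

By (1), $P_m$ maps $W$ bijectively onto $V_m$ with singular values at least $\sqrt\mu$. Hence $P_my$ is the sum of a $\mathcal N(0,\mu\sigma_0^2I)$ vector and an independent vector. A noncentral chi distribution is a Poisson mixture of central ones, and every chi density is bounded by one. This gives (A2) with $\sigma=\sigma_0\sqrt\mu$.

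Standard Gaussian coefficients on orthonormalized local features give a signal with covariance $\sum_mP_m\succeq\mu P_V$. They are covered by taking $\sigma_0=\sqrt\mu$.

### B.3 Proof of Theorem 2

We call the numbers $b_m=\|P_mr\|$ *points*. By orthogonality, the weights minimize $\sum_mb_m^2(1-w_m)^2$. There is therefore a threshold $\ell$ such that the active points are those above $\ell$, and
$$w(b)=1-\frac{\ell^2}{b^2},\qquad \sum_{b_m>\ell}w(b_m)=1 .$$
With sums taken over active points, the line search gives
$$\Sigma:=\sum\frac{w^2}{1-w},\qquad \eta=1+\frac1\Sigma,\qquad \Delta=\eta\,\ell^2(1+\Sigma).\tag{6}$$
An active point $b$ *lands* at $|c(b)|$, where $c(b)=b(1-\eta w(b))$. Inactive points stay where they are. We use the formulas for $w$ and $c$ on both sides of $\ell$. An *arrival* is either an initial value or a landing.

Fix $\ell_*\in(0,1)$, and put
$$k=\sqrt M,\qquad \delta=M^{-0.9},\qquad \varepsilon(x)=M^{-0.01}e^{L(1-x)},$$
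where $L$ is chosen in Step 5. Constants depend only on $\ell_*$, and $M$ is large in terms of $\ell_*$ and $L$. The *cells* are the intervals $(1-(i+1)\delta,\,1-i\delta]$ contained in $(0,1]$. On $[\ell_*/3,1]$, the function $\nu$ is Lipschitz and at least one.

Let $\ell_t$ be the threshold in round $t$, with $\ell_0=1$. When discussing round $t$, we write
$$s=\ell_{t-1},\qquad \rho=M\nu(s),\qquad h=\sqrt{s/\rho}\asymp1/k,\qquad \varepsilon=\varepsilon(s).$$
The symbol $\doteq$ denotes equality up to a factor $1+O(\varepsilon)$. A round with $s\ge\ell_*$ is *regular* if the following hold just before it.

- **(R1)** No point exceeds $s$.
- **(R2)** Every cell meeting $[s-1.1h,s]$ contains $(1\pm\varepsilon)M\delta$ initial values and has received $(1\pm\varepsilon)\rho\delta$ arrivals in total.
- **(R3)** Every subinterval of $[s-1.1h,s]$ of length $M^{-1.3}$ holds at most $Q$ points, where $Q$ is the absolute constant from Step 4.

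We will show that, with probability tending to one, all rounds are regular until the threshold passes $\ell_*$.

**Step 1: one hidden variable per round.** Let $\gamma=\ell_*/20$ and
$$J=\big[s-(\tfrac13+\gamma)h,\ s-(\tfrac13-\gamma)h\big].$$
Points in $J$ will land near zero and never return. Their positions supply the randomness for the round.

Let $j$ be the number of initial values in $J$. Let $G\in(0,1)$ be the relative position in $J$ of the $\lceil j/2\rceil$-th smallest of them. This value cuts $J$ into two parts. Before round $t$, we reveal:

- the initial values in $[s-1.2h,1]\setminus J$;
- the number $j$;
- the relative position of each other initial value in $J$ within its part.

Let $\mathcal G_t$ be the information revealed so far. The variable $G$ is revealed during the round. We call it *typical* if $|G-\frac12|\le k^{-1/2}\log k$. We continue this exposure only while $s\ge\ell_*$ and all earlier rounds were regular with typical $G$.

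By (7) below, applied to the previous round, $J$ lies below all initial values revealed in earlier rounds. The unrevealed initial values are independent and uniform on the unrevealed region. Given $\mathcal G_t$, the variable $G$ therefore has the law $\mathrm{Beta}(\lceil j/2\rceil,\ j+1-\lceil j/2\rceil)$, and it is independent of the lower unrevealed values.

A regular round has $j\asymp k$. For such $j$, the density $\psi$ of $G$ is $O(\sqrt k)$, and $G$ is atypical with probability at most $\exp(-\Omega(\log^2k))$. On the typical range, $|(\log\psi)'|=O(\sqrt k\log k)$.

Call the round *admissible* if, given $\mathcal G_t$, it has positive probability of being regular with typical $G$. This event is $\mathcal G_t$-measurable. Almost surely, a regular round with typical $G$ is admissible. In Steps 2 and 3 we fix an admissible round and let $G$ range over all typical values.

**Step 2: the shape of a round.** Changing $G$ moves only the initial values in $J$, each by less than $\varepsilon h$. By (R1) and (R2), the interval $(s-v,s]$ holds $\rho(v+O(\varepsilon h))$ points for $0\le v\le1.1h$. On this range, $w(b)\doteq2(b-\ell)/s$.

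For $\ell=s-v$, the weights thus sum to $\rho(v^2+O(\varepsilon h^2))/s$. This forces $v\doteq h$, and then $\Sigma\doteq4h/(3s)$. Writing $p$ for the number of active points, we obtain from (6)
$$s-\ell_t\doteq h,\qquad p\doteq\frac sh,\qquad \eta\doteq\frac{3s}{4h},\qquad \Delta\doteq\tfrac34\rho s^2h.\tag{7}$$
For $|v|\le1.1h$, we also have
$$c'(s-v)\doteq-\frac{3s}{2h},\qquad c(s-v)=s\Big(\frac{3v}{2h}-\frac12\Big)+O(\varepsilon).\tag{8}$$
Across the active window, $c$ decreases from $\ell_t$ to about $-s/2$. Hence all active points land below $\ell_t$, and those in $J$ land below $\ell_*/10$.

Next we differentiate in $G$, denoting derivatives by dots. All quantities are continuous and piecewise smooth. The initial values $b_i\in J$ satisfy $\dot b_i=|J|\theta_i$, with $\mathcal G_t$-measurable $\theta_i\in[0,1]$. By (R2), $\sum_i\theta_i\asymp k$. The direct effect of their motion on the total weight is
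$$\sum_iw'(b_i)\dot b_i\doteq\chi:=\frac{2|J|}{s}\sum_i\theta_i\asymp1 .$$
The motion of the threshold cancels this effect. Its contribution is the same for all active points, up to a factor $1+O(1/k)$. Thus $\dot w(b)\doteq-\chi/p$ at any fixed $b$ with $|b-s|\le1.1h$.

Let $\bar w$ be the $\theta$-weighted mean of the $w(b_i)$. Since the weights sum to one and are $O(1/k)$,
$$\dot\Sigma=\frac\chi p\big(2p\bar w-2+O(\varepsilon)\big).$$
By (7) and the position of $J$, we have $|p\bar w-\frac43|\le2\gamma+O(\varepsilon)$. Moreover, $p\bar w$ varies by only $O(\varepsilon)$ with $G$. Hence $\dot\Sigma\doteq\omega\chi/p$ for a $\mathcal G_t$-measurable $\omega\in[0.4,0.9]$. Using $\dot\eta=-\dot\Sigma/\Sigma^2$ and $\eta w(b)=1-c(b)/b$, we conclude that
$$\dot c(b)\doteq\tfrac34s\chi\Big(1+\omega\big(1-c(b)/s\big)\Big)\asymp1\qquad(|b-s|\le1.1h).\tag{9}$$
Here positivity follows from $c(b)\le1.2s$.

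**Step 3: expected landings.** For an interval $I\subset[\ell_*/3,1]$ with $|I|\le\delta$, let $X_t(I)$ count the landings in $I$ during round $t$. Set it to zero unless the round is admissible and $G$ is typical. Put $\bar X_t(I)=\mathbb E[X_t(I)\mid\mathcal G_t]$. We claim that
$$\bar X_t(I)\le Ck|I|.\tag{10}$$
We also claim that, in an admissible round and for $x\in I$,
$$\bar X_t(I)\doteq M|I|\,K(x,s)\,\nu(s)\,h\quad\text{unless }|x-s|\le3h\text{ or }|2x-s|\le C\varepsilon.\tag{11}$$

We treat the signed targets $I$ and $-I$ separately. Let $[z,z']$ be either of them, restricted to $[-s,s]$, and let $\pi=c^{-1}(z)$. By (8), the preimage of $[z,z']$ has right endpoint $\pi$ and length
$$\doteq\beta:=\frac{2h}{3s}(z'-z).$$
This preimage stays at distance of order $h$ from $J$. The positions of the points that can lie in it therefore do not depend on $G$.

By (8) and (9), $\dot\pi\doteq D_z$ for a $\mathcal G_t$-measurable $D_z\asymp1/k$. On the typical event, $\pi$ thus has density $\doteq\psi(G)/D_z$, which is $O(k^{3/2})$. Moving $\pi$ across two cells changes $G$ by $O(k\delta)$. It changes $\log\psi$ by $O(k^{3/2}\delta\log k)=o(\varepsilon)$. So the density of $\pi$ is constant on adjacent cells inside its range, up to a factor $1+O(\varepsilon)$.

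A given point in an interior cell lies in the preimage with probability $\doteq\beta$ times this density. Each relevant cell below $s$ holds $\doteq\rho\delta$ points, because none of its arrivals has yet been moved. Every other relevant cell holds at most $(1+\varepsilon)\rho\delta$ points. The $O(1)$ cells at the ends of the range contribute $O(\rho\beta\,\delta k^{3/2})=o(\varepsilon\rho\beta)$.

Summing over cells, the expected count is at most $(1+O(\varepsilon))\rho\beta$. This proves (10).

If $-s/2+C\varepsilon\le z\le z'\le s-2h$, then all the cells involved lie below $s$ and all counted points are active. In that case the expectation is $\doteq\rho\beta$. If $z'\le-s/2-C\varepsilon$, the count is zero by (8) and (R1). Adding the two signs proves (11).

**Step 4: events of high probability.** By (7), the exposure lasts $O(k)$ rounds. With probability $1-o(1)$, the following statements hold throughout it, for admissible rounds with typical $G$ wherever landings are concerned.

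(a) *Every cell contains $(1\pm M^{-0.04})M\delta$ initial values, and $G$ is typical in every regular round.* This follows from Chernoff's bound and Step 1.

(b) *For every cell $W\subset[\ell_*/2,1]$, all partial sums of $X_t(W)-\bar X_t(W)$ are at most $M^{0.06}$ in absolute value.*

The preimage of $W$ consists of at most two intervals of length $O(M^{-1.4})$. Thus (R3) gives $X_t(W)\le2Q$. By (10), the conditional variances sum to $O(M^{0.1})$. Freedman's inequality [16] states that a martingale with increments bounded by $B$ and total conditional variance at most $v$ ever exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2v+2Ba/3))$. A union bound over cells proves (b).

(c) *No two points in $[\ell_*/2,1]$ are ever within $M^{-4}$ of each other.*

Initially this fails with probability $O(M^{-2})$. A new close pair could arise in three ways.

- A point lands near a resting point. The positions of the candidate resting points are conditionally independent of $G$. By (10), this has probability $O(kM^{-3})$ per round.
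- Two points with the same sign of $c$ land close together. By (8), they were even closer before the round.
- Two points with opposite signs satisfy $|c(b)+c(b')|\le M^{-4}$. By (9) and the bound on $\psi$, this has probability $O(\sqrt k\,M^{-4})$ for each of the $O(k^2)$ pairs.

Summing over $O(k)$ rounds proves (c).

(d) *For $\delta_i=M^{-1.3-0.4i}$ with $0\le i\le6$, every interval of a fixed $\delta_i$-grid that meets $[\ell_*/2,1]$ contains at most four initial values and receives landings in at most four rounds.*

By (10), one interval fails with probability at most $(CM\delta_i)^5$. The union bound is $O(M^5\delta_i^4)=o(1)$.

Statements (c) and (d) bound the size of clusters. Put $\delta_7=M^{-4.1}$. Let $Q_i$ be the largest number of points ever present together in a subinterval of $[\ell_*/2,1]$ of length $\delta_i$. By (c), $Q_7\le1$. The preimage of an interval of length $\delta_i$ consists of at most two intervals shorter than $\delta_{i+1}$. So (d) gives $Q_i\le2(4+8Q_{i+1})$. Hence $Q_0\le Q$ for an absolute constant $Q$.

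**Step 5: all rounds are regular.** We work on the events of Step 4. Suppose that the rounds before $t$ were regular and that $s=\ell_{t-1}\ge\ell_*$. Then (R1) follows from Step 2, (R3) from Step 4, and the first part of (R2) from (a).

Let $W$ be a cell meeting $[s-1.1h,s]$, and let $x\in W$. By (7) and (11), each non-exceptional round $u<t$ satisfies
$$\frac{\bar X_u(W)}{M\delta}=\big(1+O(\varepsilon(\ell_{u-1}))\big)\int_{\ell_u}^{\ell_{u-1}}K(x,v)\nu(v)\,dv .$$
There are $O(1+k\,\varepsilon(2x))$ exceptional rounds. By (10), each contributes $O(1/k)$ to either side. Using (a), (b) and (2), the number of arrivals in $W$, divided by $M\delta$, is
$$\nu(x)+O\Big(M^{-0.04}+\varepsilon(2x)+\int_x^1\varepsilon(v)\,dv\Big).$$
The error is at most $C(M^{-0.03}+e^{-L\ell_*/2}+1/L)\,\varepsilon(x)$, with $C$ independent of $L$. We choose $L$ so that this is below $\varepsilon(x)/2$. Since $\nu\ge1$ is Lipschitz and $|x-s|=O(1/k)$, (R2) follows. This completes the induction.

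**Step 6: the limit.** Summing (7) gives, uniformly while $\ell_{t-1}\ge\ell_*$,
$$\frac t{\sqrt M}=\int_{\ell_t}^1\sqrt{\nu(s)/s}\;ds+o(1),\qquad \frac{R_0-R_t}{M}=\frac34\int_{\ell_t}^1s^2\nu(s)\,ds+o(1).$$
Also $R_0/M\to1/3$ in probability. Since $\ell_*$ is arbitrary, the loss converges to the curve (3).

For $\ell\ge1/2$, equation (2) is solved by $\nu(\ell)=\ell^{-2/3}$. Then $\tau=6(1-\ell^{1/6})$ and $\Phi=\frac1{28}+\frac{27}{28}\ell^{7/3}$, which is the stated formula.

For small $\ell$, put $u(v)=e^{-v}\nu(e^{-v})$. Equation (2) becomes the renewal equation
$$u(v)=e^{-v}+\int_0^vu(v-z)\,\phi(z)\,dz,\qquad \phi(z)=\tfrac23e^{-z}\big(1+\mathbf 1\{z>\log2\}\big).$$
Here $\phi$ is a probability density with mean $\bar z=1+\frac13\log2$. The key renewal theorem [17] states that, for a directly Riemann integrable forcing term, the solution tends to the integral of that term divided by the mean. Hence $u(v)\to1/\bar z$.

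Since $\int_0^\infty e^{-2z}\phi(z)\,dz=1/4$, taking Laplace transforms gives
$$\int_0^1s^2\nu(s)\,ds=\int_0^\infty e^{-2v}u(v)\,dv=\frac49 .$$
With $\ell=e^{-v}$ and $v\to\infty$, we conclude that
$$\tau=\int_0^v\sqrt{u(z)}\,dz\sim\frac v{\sqrt{\bar z}},\qquad \Phi=\frac94\int_v^\infty e^{-2z}u(z)\,dz\sim\frac{9e^{-2v}}{8\bar z}.$$
Thus (3) defines a positive function on all of $[0,\infty)$, and $-\tau^{-1}\log\Phi(\tau)\to2\sqrt{\bar z}$. ∎

### B.4 Proof of Theorem 3

Let $V_m$ be spanned by a unit vector $e_m$. Choose $e_1$ orthogonal to the others, and set
$$\langle e_i,e_j\rangle=-\frac{1-\mu}{M-2}\qquad(2\le i<j\le M).$$
The Gram matrix has eigenvalues $\mu$, $1$ and $1+(1-\mu)/(M-2)$, so (A1) holds as claimed. The vector $v=\sum_{m\ge2}e_m$ satisfies $\langle v,e_m\rangle=\mu$ for $m\ge2$.

Let $x\in(0,1)$ be the unique root of
$$x^2=(1-x)(1-\alpha x).$$
Consider any nonzero residual $r=Ae_1+Bv/\mu$ with $A^2(1-x)=B^2x$. Its replies are $f_1=Ae_1$ and $f_m=Be_m$ for $m\ge2$.

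Take $w_1=1-x$ and $w_m=x/(M-1)$ for $m\ge2$. Then
$$\langle r-g,f_1\rangle=A^2x=B^2(1-\alpha x)=\langle r-g,f_m\rangle\qquad(m\ge2).$$
All these inner products agree, so the weights are optimal. Put
$$\eta=\frac2{1-x+\alpha x},\qquad q=\frac{1-x-\alpha x}{1-x+\alpha x}.$$
Since $x\le(\sqrt5-1)/2$ and $\alpha\le1/2$, we have $0<q<1$. The step $r\mapsto r-\eta g$ sends $(A,B)$ to $(-qA,qB)$. It is the exact line search, because
$$\langle r-\eta g,g\rangle=-qA^2(1-x)+qB^2x=0 .$$
The relation between $A^2$ and $B^2$ is preserved, so $R_T=q^{2T}R_0$ for all $T$. Finally, $x=(\sqrt5-1)/2+O(\alpha)$, and therefore
$$q^2=1-\frac{4\alpha x}{1-x}+O(\alpha^2)=1-(2+2\sqrt5)\,\alpha+O(\alpha^2).\qquad∎$$
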